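# Learning Fourier Features without Bad Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Fourier features are learned by descending a non-convex kernel approximation loss. They were motivated by asking which importance density is the best one to sample from. We ask instead *which importance density should one optimize with?* As a sampler, no density can reduce the Monte Carlo loss by more than a factor of two. As a rule that ties each feature weight to its frequency, the right density leaves no bad local minima. For the Gaussian kernel on isotropic Gaussian data, we give an explicit density under which every local minimum with $r$ frequencies has loss $O(1/r)$, uniformly in the dimension. This uniform rate is optimal. Plain gradient flow reaches expected loss $O(1/r+1/t)$ at time $t$, with no warm start and no injected noise. In each fixed dimension, every local minimum beats Monte Carlo by a power of $r$. We also bound the local minima for freely learned weights, on a class of non-Gaussian data, and show that some condition on the data is necessary.

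## Introduction

Kernel machines become affordable on large datasets once the kernel is replaced by a short explicit feature map. Random Fourier features (Rahimi and Recht 2008) build such a map from $r$ sampled frequencies, with mean squared error of order $1/r$. To do better, one can optimize the frequencies (Avron et al. 2016), or the frequencies and their weights together (Li et al. 2019). Li et al. motivate their method with a data-dependent importance density, and then set that density aside in favor of free weights. They bound the error caused by estimating the loss from landmarks. Their analysis does not address whether descent on the loss finds good features.

The loss is a squared maximum mean discrepancy (MMD) between spectral measures, and guarantees for descending an MMD are limited. The global results of Chizat and Bach (2018) and Arbel et al. (2019) assume properties of the trajectory. For the Coulomb kernel, global convergence is known for densities (Boufadène and Vialard 2023). For smoother Riesz kernels on the torus, Chizat et al. (2026) prove local convergence. With finitely many particles, Belhadji, Sharp, and Marzouk (2025) prove descent properties. Logarajah, Knoblauch, and Sharrock (2026) study the overparameterized weighted landscape, including estimates for the one-dimensional Gaussian kernel. Closest to our question, Chen et al. (2026) ask why local minima of the MMD perform well. Their super-convergence theorem takes as a hypothesis that the MMD tends to zero, and their algorithm injects noise.

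In this paper, we keep the importance density during learning, so that each weight follows its moving frequency. For one Gaussian density the loss then satisfies a drift inequality at *every* configuration. To our knowledge, this gives the first bound on all local minima, and the first global rate for noiseless gradient flow, for a Gaussian-kernel MMD with finitely many particles in arbitrary dimension.

Several ingredients are borrowed. Excluding local minima through the trace of the Hessian goes back to Earnshaw's theorem, which Panigrahy et al. (2018) applied to neural networks. Tracking the joint entropy of the particles is due to Banerjee, Balasubramanian, and Ghosal (2025), and Chen et al. (2026) build on their analysis. We use the space of Bargmann (1961) and the positivity argument of Welch (1974). Gaussian reweighting also appears in designed quadrature rules (Karvonen, Oates, and Girolami 2021). Those rules converge faster than our bounds in fixed dimension, but they concern specially placed nodes.

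Our contributions are: (1) A factor-two limit on importance sampling, for all kernels and data. (2) A dimension-free drift inequality, giving an optimal bound on all local minima and global convergence. (3) A faster-than-Monte-Carlo bound on all local minima in fixed dimension. (4) A landscape bound and a counterexample for the free-weight objective of Li et al.

## Random Fourier Features

### Kernel Approximation Loss

Let $x_1,x_2$ be independent draws from a distribution $P$ on $\mathbb R^d$, and let $z=x_1-x_2$. Write $\langle g,h\rangle_P=\mathbb E[g(z)h(z)]$ and $u_w(z)=\cos(w^\top z)$. We use $|\cdot|$ for the Euclidean norm. A kernel with spectral probability density $p$ is $k=\int u_w\,p(w)\,dw$. Frequencies $W=(w_1,\dots,w_r)$ and weights $p_j\ge0$ define the approximation and its loss:

$$f=\sum_{j=1}^r p_ju_{w_j},\qquad L=\|f-k\|_P^2 .$$

This is the loss that Li et al. estimate from landmarks. We study $L$ itself.

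### Importance Sampling without Learning

Importance sampling draws the $w_j$ independently from a density $q$, positive wherever $p$ is, and sets $p_j=p(w_j)/(r\,q(w_j))$. On its own, this achieves little.

**Claim 1.** *For every $k$, $P$ and $q$, the expected loss is at least half of the expected loss for $q=p$.*

*Proof.* Let $h_w=\|u_w\|_P$, and let $w,w'$ be independent with density $p$. For $q=p$, we have $r\,\mathbb EL=v:=\mathbb Eh_w^2-\|k\|_P^2=\frac12\mathbb E\|u_w-u_{w'}\|_P^2$. For general $q$, Cauchy–Schwarz gives

$$r\,\mathbb EL=\int h_w^2\frac{p^2}{q}\,dw-\|k\|_P^2\ge(\mathbb Eh_w)^2-\|k\|_P^2=v-\tfrac12\mathbb E(h_w-h_{w'})^2 .$$

The function $u_w(x_1-x_2)$ is the kernel of a positive semidefinite operator on $L^2(P)$ with trace one and rank at most two. Write its two leading eigenvalues as $(1\pm\alpha_w)/2$, with $\alpha_w\in[0,1]$. Then $h_w=\sqrt{(1+\alpha_w^2)/2}$, which is $\frac12$-Lipschitz in $\alpha_w$. By the Hoffman–Wielandt inequality,

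$$\|u_w-u_{w'}\|_P^2\ge\tfrac12(\alpha_w-\alpha_{w'})^2\ge2(h_w-h_{w'})^2 .$$

Hence $r\,\mathbb EL\ge v/2$. □

## Importance-Weighted Adaptive Features

### The Proposal Density

From now on $k(z)=e^{-|z|^2/2}$, the bandwidth having been scaled to one. Put $\kappa=\mathbb E|z|^2$. The normalization in the experiments of Li et al. gives $\kappa=4$ in every dimension.

In this section and the next, $z\sim N(0,sI)$ with $s>0$, as in their motivating example. Thus $\kappa=ds$. Let $\tau=s/(1+s)$, so that

$$\tau d\le\kappa,\qquad\tau\le\bar\tau:=\kappa/(1+\kappa)<1 .$$

We weight the spectral density by the alignment of each feature with the kernel:

$$q^*(w)\propto p(w)\langle u_w,k\rangle_P,\qquad\text{that is,}\qquad q^*=N\big(0,(1+\tau)^{-1}I\big).$$

This differs from the variance-minimizing density of Li et al. Let $L^*(W)$ denote the loss when the weights are tied to the frequencies by

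$$p_j=\frac{p(w_j)}{r\,q^*(w_j)}=\frac1r(1+\tau)^{-d/2}e^{\tau|w_j|^2/2}.\tag{1}$$

We call $W$ *stable* if $\nabla L^*(W)=0$ and $\nabla^2L^*(W)\succeq0$. Every local minimum is stable.

### Power Series Representation

Consider the Hilbert space of real power series in $\zeta\in\mathbb R^d$ with orthonormal basis $\zeta^\alpha/\sqrt{\alpha!}$. Unsubscripted norms and inner products refer to this space, with components summed for vector-valued series. In it, $\langle F,e^{y^\top\zeta}\rangle=F(y)$, and multiplication by $\zeta_i$ is adjoint to $\partial/\partial\zeta_i$.

Let $F_n$ be the homogeneous part of $F$ of degree $n$, and let $F_{\ge m}=\sum_{n\ge m}F_n$. With $(\cdot)_i$ the rising factorial,

$$\|\nabla F_n\|^2=n\|F_n\|^2,\qquad\|\zeta F_n\|^2=(n+d)\|F_n\|^2,\qquad\big\||\zeta|^{2i}\big\|^2=4^i\,i!\,(d/2)_i .\tag{2}$$

Set $y=\sqrt s\,w$ and $a_j=|y_j|^2$. Since $\langle u_w,u_{w'}\rangle_P=e^{-(|y|^2+|y'|^2)/2}\cosh(y^\top y')$, the map $u_w\mapsto e^{-|y|^2/2}\cosh(y^\top\zeta)$ extends to a linear isometry. Integrating against $p$ shows that it sends $k$ to $(1-\tau)^{d/2}e^{\tau|\zeta|^2/2}$. Therefore, for any nonnegative weights,

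$$L=(1+\tau)^{-d}\|R\|^2,\qquad R=F-G,\qquad F=\sum_jc_j\cosh(y_j^\top\zeta),\qquad G=\gamma e^{\tau|\zeta|^2/2},\tag{3}$$

where $\gamma=(1-\tau^2)^{d/2}$ and $c_j=(1+\tau)^{d/2}p_je^{-a_j/2}$. By (2), $\|G_{2i}\|^2=\gamma^2\tau^{2i}(d/2)_i/i!$.

We need two facts about (3). First, for even $n$ all terms in the following double sum are nonnegative, so

$$\|F_n\|^2=\sum_{j,j'}c_jc_{j'}\frac{(y_j^\top y_{j'})^n}{n!}\ \ge\ \sum_jc_j^2\frac{a_j^n}{n!}.\tag{4}$$

Second, $\langle F,|\zeta|^{2i}\rangle=\sum_jc_ja_j^i$, and $G_{2i}$ is a positive multiple of $|\zeta|^{2i}$. Cauchy–Schwarz thus gives

$$\left|\frac{\sum_jc_ja_j^i}{\gamma(2\tau)^i(d/2)_i}-1\right|\le\frac{\|R_{2i}\|}{\|G_{2i}\|}.\tag{5}$$

For the weights (1), $c_j=e^{-\tau a_j/2}/r$. Equivalently,

$$F=\frac1r\sum_j\Psi(y_j),\qquad\Psi(y)=e^{-\tau|y|^2/2}\cosh(y^\top\zeta).$$

## Optimization Error Analysis

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change from line to line. We have not tried to optimize them.

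### A Drift Inequality

Our main result controls the Laplacian of $L^*$, taken over all $dr$ coordinates.

**Proposition 1.** *For all $d$, $r$ and $W$,*

$$\Delta L^*(W)-(1+\tau)\sum_jw_j^\top\nabla_{w_j}L^*(W)\ \le\ -c\,L^*(W)+\frac Cr .\tag{6}$$

*In particular, every stable $W$ has $L^*(W)\le C/r$.*

*Proof.* Let

$$\mathcal G=\tau\Delta_y-(1-\tau^2)y^\top\nabla_y=(1-\tau)\big(\Delta_w-(1+\tau)w^\top\nabla_w\big).$$

By (3), it suffices to show that $\sum_j\mathcal G_{y_j}\|R\|^2\le-c\|R\|^2+C/r$. The left side will split into a negative term and one self-interaction term per frequency. The self-interactions are unbounded, because the weights (1) are. We absorb those of distant frequencies into the negative term and bound the rest by moments.

**Step 1: the negative term.** Let $b=\nabla_\zeta-\tau\zeta$ and $X=\|bR\|^2$. Note that $bG=0$. On $E=e^{y^\top\zeta-\tau|y|^2/2}$ we have

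$$b_i^*E=\partial_{y_i}E,\qquad b_iE=(1-\tau^2)y_iE-\tau\partial_{y_i}E .$$

Hence $\mathcal GE=-\sum_ib_i^*b_iE$. Averaging over $\pm y$ gives the same identity for $\Psi$. Therefore

$$\frac1r\sum_j\langle R,\mathcal G\Psi(y_j)\rangle=\frac1r\sum_j\langle F,\mathcal G\Psi(y_j)\rangle=-X .\tag{7}$$

With $\Gamma_j=\tau\|\nabla_y\Psi(y_j)\|^2$, the product rule gives

$$\sum_j\mathcal G_{y_j}\|R\|^2=-2X+\frac2{r^2}\sum_j\Gamma_j .\tag{8}$$

Since $\nabla_y\Psi=e^{-\tau|y|^2/2}\big(\zeta\sinh(y^\top\zeta)-\tau y\cosh(y^\top\zeta)\big)$, we find, for $a=a_j$,

$$\Gamma_j=\tau e^{-\tau a}\Big[d\sinh a+\frac a2\big((1-\tau)^2e^a+(1+\tau)^2e^{-a}\big)\Big].\tag{9}$$

Let $h_\alpha$ be the orthonormal Hermite polynomials of $N(0,\frac{\tau}{1-\tau^2}I)$. They satisfy $\mathcal Gh_\alpha=-(1-\tau^2)|\alpha|h_\alpha$, where $|\alpha|$ is the degree. Mehler's formula, which can be differentiated termwise, reads

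$$\langle\Psi(y),\Psi(y')\rangle=\gamma\sum_{|\alpha|\text{ even}}\tau^{|\alpha|}h_\alpha(y)h_\alpha(y').$$

Put $\bar h_\alpha=r^{-1}\sum_jh_\alpha(y_j)$. Since $\langle F,G\rangle=\|G\|^2=\gamma$, we have $\|R\|^2=\|F\|^2-\gamma$. Summing over even $|\alpha|>0$ and using (7),

$$X=\gamma(1-\tau^2)\sum|\alpha|\tau^{|\alpha|}\bar h_\alpha^2\ \ge\ (1-\tau^2)\,\gamma\sum\tau^{|\alpha|}\bar h_\alpha^2=(1-\tau^2)\|R\|^2 .$$

Next, $\nabla R=bR+\tau\zeta R$ and (2) give $\|\nabla R\|\le\sqrt X+\tau\|\nabla R\|+\sqrt\kappa\,\|R\|$. All these norms are finite, because $\|R_n\|$ decays geometrically. Hence

$$\|R\|^2+\|\nabla R\|^2\le CX .\tag{10}$$

Also $X>0$, since $G$ grows faster than $F$ and so $R\ne0$.

**Step 2: a cutoff degree.** Let $g_i=\|\nabla G_{2i}\|^2$. For $i\ge1$,

$$g_{i+1}/g_i=\tau^2\big(1+d/(2i)\big)\le\bar\tau^2+\kappa/(2i).$$

So $g_{i+t}\le C\rho^tg_i$ for all $i\ge1$ and $t\ge0$, with some $\rho=\rho(\kappa)<1$. Let $l\ge0$ be the least integer with $\sum_{i>l}g_i\le X$. Then

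$$X\le Cg_i\quad(1\le i\le l),\qquad\sum_{i>l+t}g_i\le C\rho^tX\quad(t\ge0).\tag{11}$$

Given $\theta\in(0,1)$ and $M>0$, call an index $j$ *far* if $\theta a_j\ge2l+M$, and *near* otherwise.

**Step 3: far frequencies.** We show that for every $\theta\in(0,1)$ there is $M=M(\kappa,\theta)$ such that

$$\frac1{r^2}\sum_{j\text{ far}}\Gamma_j\le\frac{1+\bar\tau}2X .\tag{12}$$

Fix a small $\delta>0$, and take $M$ large in terms of $\kappa,\theta,\delta$. By (10) and the pigeonhole principle, some even $m\in[2l+M/2,\,2l+M]$ has $\|\nabla R_{m-2}\|^2\le\delta^2X$. By (10) and (11), also

$$\kappa\|R_{\ge m-2}\|^2\le\frac{CX}{m-2}\le\delta^2X,\qquad\|\nabla G_{\ge m}\|^2\le\delta^2X .$$

The terms of degree at least $m-1$ in $\nabla R=bR+\tau\zeta R$ give

$$\nabla R_{\ge m}=(bR)_{\ge m-1}+\tau\zeta R_{\ge m-2}.$$

As $R$ is even, (2) yields $\|\nabla R_{\ge m}\|\le\sqrt X+\tau\|\nabla R_{\ge m}\|+2\delta\sqrt X$. Consequently

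$$(1-\tau)^2\|\nabla F_{\ge m}\|^2\le(1+3\delta)^2X .\tag{13}$$

If $j$ is far, then $a=a_j$ satisfies $a\ge M$ and $m\le\theta a$. By Chebyshev's inequality,

$$\sum_{n\ge m,\ n\text{ even}}\frac{na^n}{n!}\ge a\big(\sinh a-e^a\Pr[\mathrm{Poisson}(a)\le\theta a]\big)\ge(1-\delta)\frac a2e^a .$$

So (4) gives

$$\|\nabla F_{\ge m}\|^2\ge\frac{1-\delta}{r^2}\sum_{j\text{ far}}\frac{a_j}2e^{(1-\tau)a_j}.$$

On the other hand, (9) and $a\ge M$ give

$$\Gamma_j\le\Big[\tau(1-\tau)^2+\frac\kappa a+4e^{-2a}\Big]\frac a2e^{(1-\tau)a}\le(\tau+\delta)(1-\tau)^2\,\frac a2e^{(1-\tau)a}.$$

Combining these with (13), the factors $(1-\tau)^2$ cancel. The left side of (12) is at most $(\bar\tau+\delta)(1+3\delta)^2X/(1-\delta)$. This proves (12) once $\delta$ is small in terms of $\kappa$.

**Step 4: near frequencies.** Let $\tau_1=\max(\tau,1/10)$. The strict inequality $\log(e/\tau_1)>2-\tau$ holds on the compact interval $0\le\tau\le\bar\tau$. We can therefore fix $\theta<1$ and $\epsilon>0$, depending only on $\kappa$, with

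$$\theta\log(e/\tau_1)\ge2-\tau+2\epsilon .$$

Take $M$ from Step 3, and put $\Lambda=\theta/(2\tau_1)$.

For $1\le i\le l$, (10) and (11) give $\|R_{2i}\|\le C\|G_{2i}\|$. By (5),

$$\frac1r\sum_je^{-\tau a_j/2}a_j^i\le C(2\tau)^i(d/2)_i\qquad(1\le i\le l).\tag{14}$$

Let $j$ be near and $a=a_j$. If $\theta a<M+2$, then $\Gamma_j\le C$. Otherwise $i=\lfloor(\theta a-M)/2\rfloor$ lies in $[1,l]$, and $\Lambda a\ge i/\tau_1$. Using $i!\le e\,i\,(i/e)^i$ and $e/\tau_1\le10e$,

$$\frac{(\Lambda a)^i}{i!}\ge\frac{(e/\tau_1)^i}{e\,i}\ge\frac ca\,e^{(1-\tau/2+\epsilon)a}\ge c(1+a)e^{(1-\tau/2)a}.$$

By (9), $\Gamma_j\le C(1+a)e^{(1-\tau)a}$. So in both cases

$$\Gamma_j\le C+Ce^{-\tau a/2}\sum_{i=1}^l\frac{(\Lambda a)^i}{i!}.$$

Summing over $j$ and applying (14),

$$\frac1r\sum_{j\text{ near}}\Gamma_j\le C+C\sum_{i\ge0}\frac{(2\Lambda\tau)^i(d/2)_i}{i!}=C+C(1-2\Lambda\tau)^{-d/2}\le C .\tag{15}$$

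The last step holds because $2\Lambda\tau\le\min(\theta,10\tau)$, which gives $(1-2\Lambda\tau)^{-d/2}\le e^{5\kappa/(1-\theta)}$.

By (12) and (15), the right side of (8) is at most $-(1-\bar\tau)X+C/r$. Now (10) gives (6). At a stable point, the left side of (6) is nonnegative. □

### Global Convergence

Since (6) holds everywhere, it also controls trajectories that start far from the solution.

**Proposition 2.** *Draw the initial frequencies independently from any density $\mu$ with $\mathrm{KL}(\mu\|q^*)<\infty$, and let $\dot W_t=-r\nabla L^*(W_t)$. For all $d$, $r$ and $t>0$,*

$$\mathbb E\,L^*(W_t)\le C\Big(\frac1r+\frac{\mathrm{KL}(\mu\|q^*)}t\Big).$$

*Proof.* Since $\|F\|^2\ge r^{-2}\sum_je^{-\tau a_j}\cosh a_j$, the sublevel sets of $L^*$ are compact. So the flow exists for all $t\ge0$.

Let $\mu_t$ be the joint density of $W_t$, let $Q=(q^*)^{\otimes r}$, and put $\phi_t=\log(\mu_t/Q)(W_t)$. By Liouville's formula, $\dot\phi_t$ is $r$ times the left side of (6). Since $L^*$ is nonincreasing along the flow, integration gives

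$$crt\,L^*(W_t)\le Ct+\phi_0-\phi_t\le Ct+\phi_0+e^{-\phi_t}-1 .$$

Take expectations, using $\mathbb E\phi_0=r\,\mathrm{KL}(\mu\|q^*)$ and $\mathbb Ee^{-\phi_t}\le1$. □

### Beating Monte Carlo in Fixed Dimension

So far we have used only the trace of the Hessian. Using all of its eigenvalues improves the exponent. Define

$$\beta^*=\frac{2\log(1/\tau)}{\log(1/\tau)+1-\tau}\in(1,2).$$

For $\kappa=4$, this is about $1.29$ at $d=11$ and $1.48$ at $d=54$.

**Proposition 3.** *For every $\beta<\beta^*$ there is $C=C(d,s,\beta)$ such that every stable $W$ has $L^*(W)\le Cr^{-\beta}$. From Lebesgue-almost every starting point, gradient flow converges to a stable $W$.*

*Proof.* Fix $\theta\in(0,1)$, and define near and far as in Step 3. Constants may now depend on $d$, $s$ and $\theta$. By (3) and (10), it suffices to bound $X$. The proof of Proposition 1 gives $X\le C/r$ at a stable point. We may assume that $r\ge2$ and $X\ge r^{-2}$.

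In the variables $y_j$, the Hessian of $\frac12\|R\|^2$ is $H+J^*J$. Here $H$ is block diagonal with blocks $H_j$, and

$$H_j=\frac1r\langle R,\nabla_y^2\Psi(y_j)\rangle,\qquad J\xi=\frac1r\sum_j\xi_j^\top\nabla_y\Psi(y_j).$$

The gradient vanishes, so (7) reads $X=-\tau\sum_j\operatorname{tr}H_j$. The diagonal blocks of the Hessian are positive semidefinite, so $-\tau\operatorname{tr}H_j\le\Gamma_j/r^2$. By (12),

$$cX\le-\sum_{j\text{ near}}\operatorname{tr}H_j .\tag{16}$$

We first bound each near block. We have $X\le C\tau^{2\theta l}$. For $l\ge1$ this follows from (11), because $g_l/\tau^{2l}$ grows polynomially in $l$. For $l=0$ it follows from $X\le C$. Hence every near $j$ satisfies

$$a_j\le\frac{\log(1/X)}{\theta^2\log(1/\tau)}+C\le C\log r .$$

Put $\eta=(1-\tau)/(\theta^2\log(1/\tau))$. By (2), $\|\nabla_y^2\Psi(y_j)\|\le C(1+a_j)e^{(1-\tau)a_j/2}$. Therefore

$$\|H_j\|_{\mathrm{op}}\le Cr^{-1}(\log r)\,X^{(1-\eta)/2}.\tag{17}$$

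Next we show that few eigenvalues contribute to (16). By (2), the part of $\nabla_y\Psi(y_j)$ of degree above $N$ has squared norm at most

$$2^{-N}\sum_n2^n\|(\nabla_y\Psi(y_j))_n\|^2\le C2^{-N}e^{3a_j}.$$

For some integer $N\le C\log r$, this is at most $r^{-2}$ for all near $j$.

Among vectors $\xi$ supported on the near blocks, consider those for which $J\xi$ has no terms of degree at most $N$. They form a subspace of codimension at most $(N+1)^d$. On this subspace $\|J\xi\|^2\le r^{-3}|\xi|^2$, so stability gives $\xi^\top H\xi\ge-r^{-3}|\xi|^2$. By the min–max theorem, the near blocks together have at most $(N+1)^d$ eigenvalues below $-r^{-3}$.

Now (16) and (17) yield

$$X\le Cr^{-1}(\log r)^{d+1}X^{(1-\eta)/2}+Cr^{-2}.$$

Thus either $X\le Cr^{-2}$ or $X\le C\big(r^{-1}(\log r)^{d+1}\big)^{2/(1+\eta)}$. As $\theta\to1$, the exponent $2/(1+\eta)$ tends to $\beta^*$. This proves the bound.

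The last assertion follows from two published results. A bounded trajectory of a real-analytic gradient flow converges to a critical point (Łojasiewicz 1984). For a $C^1$ map with everywhere nonsingular Jacobian, only a null set of orbits converge to fixed points at which the Jacobian has spectral radius above one (Lee et al. 2019). Apply the second result to the time-one map of the flow, whose Jacobian at a critical point is $\exp(-r\nabla^2L^*)$. □

### Optimality in High Dimension

No rate faster than $1/r$ holds uniformly in $d$, even at a global minimum with free weights.

**Proposition 4.** *There is $c=c(\kappa)>0$ such that, whenever $d\le r\le cd^2$, every choice of $r$ frequencies and nonnegative weights has $L\ge c/r$.*

*Proof.* Taking $c$ small forces $d$ to be large. By (3), $L\ge e^{-\kappa}\|R\|^2$. As $d\to\infty$,

$$\|G_0\|=\gamma\to1,\qquad\tau d\to\kappa,\qquad\|G_2\|^2\sim\frac{\kappa^2}{2d},\qquad\|G_4\|=O(1/d).$$

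If $\|R\|\ge\|G_2\|/2$, we are done, because $r\ge d$. Otherwise (5) gives $\sum_jc_j\le2$ and $\sum_jc_ja_j\ge\kappa/3$. By Cauchy–Schwarz, $\sum_jc_ja_j^2\ge\kappa^2/18$. By (4) and Cauchy–Schwarz again, $\|F_4\|^2\ge(\kappa^2/18)^2/(24r)$. When $r/d^2$ is small enough, $\|R\|\ge\|F_4\|-\|G_4\|\ge\|F_4\|/2$. □

In this range of $r$, every local minimum of $L^*$ is therefore within a constant factor of the best nonnegatively weighted features.

## Freely Weighted Fourier Features

We now turn to the objective of Li et al., namely $L_\lambda=L+\lambda|\mathbf p|^2$, where $\mathbf p=(p_1,\dots,p_r)\succeq0$ is free and $\lambda\ge0$. Stationarity in the weights can take the place of (1), and it allows more general data.

### Smooth Input Distributions

Assume that $\kappa<\infty$ and that $z$ has a positive $C^1$ density $\varrho$. Assume also that, for some matrix $A\succeq0$,

$$\big|(A+2I)^{-1/2}\big(\nabla\log\varrho(z)+Az\big)\big|\le\tfrac12\qquad\text{for all }z .\tag{18}$$

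This covers Gaussian data with any nonsingular covariance $\Sigma$, by taking $A=(2\Sigma)^{-1}$. With the same $A$, it covers any mixture of the $N(v,\Sigma)$ over centers with $|\Sigma^{-1/2}v|\le1/3$, since then $\nabla\log\varrho+Az=A\,\mathbb E[v_1-v_2\mid z]$. Taking $A=0$ covers every $\varrho$ with $|\nabla\log\varrho|\le1/\sqrt2$, including multimodal densities.

**Proposition 5.** *Assume (18). Every local minimum of $L_\lambda$ with value at most $\frac12\|k\|_P^2$, which is half the value at $\mathbf p=0$, satisfies*

$$L\le9(1+\kappa)(1+\lambda)\,|\mathbf p|^2 .$$

For weights that sum to one, $1/|\mathbf p|^2$ is the usual effective sample size. The proposition thus gives the Monte Carlo rate in that size, in every dimension.

*Proof.* Let $B=(A+2I)^{-1}\preceq I/2$ and $\mathcal Og=\operatorname{tr}(B\nabla_z^2g)-z^\top\nabla_zg$. Direct differentiation moves this operator from the input to the frequency:

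$$k\,\mathcal O(u_w/k)=(\operatorname{tr}B-w^\top Bw)u_w-w^\top(I-2B)\nabla_wu_w+\operatorname{tr}\big((I-B)\nabla_w^2u_w\big).\tag{19}$$

Put $V(w)=\langle f-k,u_w\rangle_P$. Whenever $p_j>0$, local minimality gives

$$V(w_j)=-\lambda p_j,\qquad\nabla V(w_j)=0,\qquad\nabla^2V(w_j)\succeq-p_j\,\mathbb E[zz^\top].\tag{20}$$

Pair (19) with $f-k$, and sum with weights $p_j$. Since $0\preceq I-B\preceq I$,

$$\langle f-k,\ k\,\mathcal O(f/k)\rangle_P\ge-(\kappa+\lambda\operatorname{tr}B)|\mathbf p|^2 .\tag{21}$$

Let $\nu$ be the probability density $k^2\varrho/\|k\|_P^2$. Then $\nabla\log\nu=-B^{-1}z+\chi$, where $|B^{1/2}\chi|\le\frac12$ by (18). Define

$$h=\frac fk-1,\qquad T^2=\mathbb E_\nu h^2=\frac{L}{\|k\|_P^2},\qquad D^2=\mathbb E_\nu|B^{1/2}\nabla h|^2,\qquad\varepsilon=\frac{|\mathbf p|^2}{\|k\|_P^2}.$$

Integration by parts gives $\mathbb E_\nu[h\,\mathcal Oh]=-D^2-\mathbb E_\nu[h\,\chi^\top B\nabla h]$. It is justified because all integrands are $O((1+|z|^2)\varrho)$. So (21) implies

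$$D(D-T/2)\le(\kappa+\lambda\operatorname{tr}B)\,\varepsilon .\tag{22}$$

To bound $D$ from below, write $\nu=\varphi^2\,N(0,B)$ with $\varphi>0$. Then $\varphi$ is even and $\nabla\varphi=\varphi\chi/2$. Choose the constant $m$ so that $(h-m)\varphi$ has mean zero under $N(0,B)$. This function is even, so its Hermite expansion starts at degree two. The Gaussian Poincaré inequality for such functions gives

$$\sqrt2\,\|h-m\|_\nu\le D+\tfrac14\|h-m\|_\nu .$$

Hence $D^2\ge\frac43\operatorname{Var}_\nu h$.

Summing the first relation in (20) with weights $p_j$ gives $-\mathbb E_\nu h=T^2+\lambda\varepsilon$. By hypothesis this is at most $\frac12$. Thus $\operatorname{Var}_\nu h\ge(T^2-\lambda\varepsilon)/2$.

If $T^2\le4\lambda\varepsilon$, the proposition holds. Otherwise $D^2\ge T^2/2$, and the left side of (22) is at least $T^2/7$. So $L\le7(\kappa+\lambda\operatorname{tr}B)|\mathbf p|^2$.

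Finally, $\mathbb E_\nu|z|^2\le\kappa$, because $k^2$ decreases with $|z|$. Another integration by parts gives

$$\operatorname{tr}B=\mathbb E_\nu\big[|z|^2-z^\top B\chi\big]\le\kappa+\sqrt{\kappa/8}\le\tfrac54(1+\kappa).\qquad□$$

### A One-Dimensional Toy Example

Without a condition such as (18), arbitrarily many equally weighted features can be trapped.

**Claim 2.** *Let $a=1/10$, and let the dataset have ten points at $0$, one at $a$, and ten at $2a$. For every $r\ge\max(1,4\lambda)$, there is a local minimum of $L_\lambda$ with value at most $\frac12\|k\|_P^2$, with $|\mathbf p|^2\le1/r$, and with $L>0.3$.*

*Proof.* Here $|z|$ takes the values $0,a,2a$ with probabilities $201/441$, $40/441$ and $200/441$. For $w_0=\pi/a$ we have

$$\|u_{w_0}\|_P=1,\qquad m_0:=\langle u_{w_0},k\rangle_P=0.810\ldots,\qquad\|k\|_P^2=0.981\ldots$$

Take all $w_j=w_0$ and all $p_j=m/r$, where $m=m_0/(1+\lambda/r)$. Then $|\mathbf p|^2\le1/r$ and $L\ge\|k\|_P^2-m_0^2>0.3$. Also $L_\lambda=\|k\|_P^2-m\,m_0<0.46$.

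With $V$ as above, $V(w_0)=-\lambda p_j$ and $V'(w_0)=0$. Moreover,

$$V''(w_0)=\frac{a^2}{441}\Big[800\big(k(2a)-m\big)-40\big(m+k(a)\big)\Big]>0 .$$

Moving to $(W',\mathbf p')$, with approximation $f'$, changes $L_\lambda$ by

$$\|f'-f\|_P^2+2\sum_jp_j'\big(V(w_j')-V(w_0)\big)+\lambda|\mathbf p'-\mathbf p|^2 .$$

This is nonnegative whenever every $w_j'$ is close to $w_0$. □

## Conclusion

A data-dependent importance density can at best halve the loss of sampled Fourier features. When $q^*$ is kept during learning on isotropic Gaussian data, every local minimum attains the Monte Carlo rate uniformly in the dimension and beats it in each fixed dimension. Gradient flow reaches these rates without a warm start.

Three questions remain open here. We have not shown that the exponent $\beta^*$ is optimal. Our guarantees concern the population loss and have not been transferred to its landmark estimates. For free weights, our bound is in terms of $|\mathbf p|^2$ rather than $1/r$.

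## References

Arbel, M.; Korba, A.; Salim, A.; and Gretton, A. 2019. Maximum mean discrepancy gradient flow. In *Advances in Neural Information Processing Systems*.

Avron, H.; Sindhwani, V.; Yang, J.; and Mahoney, M. W. 2016. Quasi-Monte Carlo feature maps for shift-invariant kernels. *Journal of Machine Learning Research* 17(120):1–38.

Banerjee, S.; Balasubramanian, K.; and Ghosal, P. 2025. Improved finite-particle convergence rates for Stein variational gradient descent. In *International Conference on Learning Representations*.

Bargmann, V. 1961. On a Hilbert space of analytic functions and an associated integral transform, part I. *Communications on Pure and Applied Mathematics* 14:187–214.

Belhadji, A.; Sharp, D.; and Marzouk, Y. 2025. Weighted quantization using MMD: From mean field to mean shift via gradient flows. *arXiv:2502.10600*.

Boufadène, S., and Vialard, F.-X. 2023. On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. *arXiv preprint*.

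Chen, Z.; Karvonen, T.; Kanagawa, H.; Briol, F.-X.; and Oates, C. J. 2026. Stationary MMD points. In *International Conference on Machine Learning*. arXiv:2505.20754.

Chizat, L., and Bach, F. 2018. On the global convergence of gradient descent for over-parameterized models using optimal transport. In *Advances in Neural Information Processing Systems*.

Chizat, L.; Colombo, M.; Colombo, R.; and Fernández-Real, X. 2026. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. *arXiv:2603.01977*.

Karvonen, T.; Oates, C. J.; and Girolami, M. 2021. Integration in reproducing kernel Hilbert spaces of Gaussian kernels. *Mathematics of Computation* 90.

Lee, J. D.; Panageas, I.; Piliouras, G.; Simchowitz, M.; Jordan, M. I.; and Recht, B. 2019. First-order methods almost always avoid strict saddle points. *Mathematical Programming* 176:311–337.

Li, Y.; Zhang, K.; Wang, J.; and Kumar, S. 2019. Learning adaptive random features. In *Proceedings of the AAAI Conference on Artificial Intelligence*.

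Logarajah, T. J.; Knoblauch, J.; and Sharrock, L. 2026. On the optimisation landscape of overparameterised weighted MMD. *arXiv:2610.19861*.

Łojasiewicz, S. 1984. Sur les trajectoires du gradient d'une fonction analytique. In *Seminari di Geometria 1982–1983*, 115–117. Università di Bologna.

Panigrahy, R.; Rahimi, A.; Sachdeva, S.; and Zhang, Q. 2018. Convergence results for neural networks via electrodynamics. In *Innovations in Theoretical Computer Science*.

Rahimi, A., and Recht, B. 2008. Random features for large-scale kernel machines. In *Advances in Neural Information Processing Systems*, 1177–1184.

Welch, L. 1974. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory* 20(3):397–399.
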